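# The capacity of large arrays of weak relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-$L$ capacity of a Gaussian array of $L$ identical relays whose averaged output reaches the receiver together with a direct signal. The noises are independent, the relays may process whole blocks, and each relay hears the sender no better than the receiver does. Under these assumptions, and for all transmission powers, the capacity is within $O(1/L)$ of an explicit one-variable maximum. It is attained by codes in which part of the message selects a subspace: the relays decode the subspace and amplify only what lies inside it. Either the optimal subspace is the whole space, and Amplify-and-Forward is asymptotically optimal, or every linear relaying strategy is strictly suboptimal.

## I. INTRODUCTION

The capacity of Gaussian relay networks is known only in special cases, even for a single relay [2,3]. A basic difficulty is that a relay too noisy to recover the message may still exploit the structure of the code.

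Alamino and Saad [1] met this difficulty in their study of the *relay array*. They used the replica method to analyse relays that demodulate symbol by symbol, including the limit in which the outputs of many relays are averaged. They expected decoding at the relays to improve performance, and left that case open. We ask the underlying question for the large array: what is the best rate over all codes and all relay operations, and when does decoding help?

Parallel relays and bursty Amplify-and-Forward (A&F) go back to Schein and Gallager [4]. Gastpar and Vetterli [5] found the many-relay capacity in regimes where A&F meets a cut-set bound. For symmetric networks without a direct link, Niesen and Diggavi [6] located the capacity within 1.8 bits. Upper bounds beyond the cut-set bound have been developed for relays with noiseless outgoing links [10,11].

Partial decoding is known to improve achievable rates [7–9]. The closest construction to ours is that of Parvaresh and Etkin [8], whose relays decode an information-bearing on/off pattern and amplify the active symbols. We use their idea, replacing coordinate patterns by randomly oriented subspaces.

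Our main contribution is the matching converse. It holds for arbitrary nonlinear block processing and at all powers, provided that each relay link is no stronger than the direct link. It also covers stronger relay links when the relay power is large enough.

Section II defines the model, states the result and constructs the codes. Section III derives inequalities for the posterior distribution of an auxiliary decoder. Section IV turns them into the converse and identifies when decoding is needed. Section V lists what remains open.

## II. THE MODEL

### A. The Relay Array

A uniformly distributed message is encoded as $t\in\mathbb R^M$. Relay $i$ receives $r_i$ and sends $t_i=f_i(r_i)$, and the final receiver observes $r$:

$$
r_i=t+\nu_i,\qquad r=a\,t+\frac1L\sum_{i=1}^L t_i+\nu .
\tag{1}
$$

The noises are independent standard Gaussian vectors, $a>0$, and

$$
\mathbb E|t|^2\le MP,\qquad \mathbb E|t_i|^2\le MQ,\qquad P,Q>0.
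$$

The maps $f_i$ are arbitrary functions of the whole received block. This is the setting of the Decode-and-Forward strategy formulated in [1], called unlimited look-ahead in [3]. Let $\mathcal C_L$ be the capacity in nats per symbol.

The large array of [1] has unit gains and noise variances $\sigma_r^2$ at the relays and $\sigma_f^2$ at the receiver. Without its common noise, it corresponds to $P=\sigma_r^{-2}$, $Q=\sigma_f^{-2}$ and $a=\sigma_r/\sigma_f$. We allow real symbols, so our upper bound also covers its binary codes.

Define

$$
\mathcal C=\frac12\ln(1+P)+\max_{0<\delta\le1}\ \frac\delta2
\ln\frac{\delta+P\Big(a+\sqrt{Q/(P+\delta)}\Big)^2}{\delta+P}.
\tag{2}
$$

**Theorem 1.** *Suppose that $a\ge1$, or that $a\big(a+\sqrt{Q/(1+P)}\big)\ge9$. Then, for every $L$,*

$$
|\mathcal C_L-\mathcal C|\le \frac{Q}{2L}.
$$

Under either hypothesis, the function maximised in (2) is continuous and positive, and tends to zero with $\delta$. Fix a maximiser $\delta$ and put

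$$
q=\frac P\delta,\quad \rho=\frac q{1+q},\quad \sigma=\sqrt{\frac Q{P+\delta}},\quad A=a+\sigma,
$$

$$
T=A^2-1,\quad p=\frac{\sigma A}{T},\quad x=\rho T,\quad R=\frac x{1+x}.
$$

Then $\mathcal C=\frac12\ln(1+P)+\frac\delta2\ln(1+x)$. Moreover $A>1$ and $(1-p)T=aA-1>0$, so $0<p<1$.

### B. Decode-and-Project Codes

We first prove the lower bound. If $\delta=1$, each relay sends $\sigma r_i$, which gives the rate (3) below. Suppose $\delta<1$ and let $k=\lfloor\delta M\rfloor$.

Draw independent Haar-distributed isometries $O_\ell:\mathbb R^k\to\mathbb R^M$, one for each *label* $\ell$. Take a code on the sphere $|w|^2=kq$ in $\mathbb R^k$ that approaches the capacity of the Gaussian channel with gain $A$ and noise variance $1+\sigma^2/L$. The message $(\ell,w)$ is sent as $t=O_\ell w$.

Every node estimates $\ell$ by choosing the subspace that contains the largest fraction of its received energy. Relay $i$, with estimate $\hat\ell$, sends

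$$
t_i=\sigma O_{\hat\ell}O_{\hat\ell}^{\mathsf T}r_i .
$$

Consider a node that receives energy $MP'+o(M)$ inside the true subspace, plus standard noise. The energy fraction for the true label tends to $(\delta+P')/(1+P')$. For any other label it has the $\mathrm{Beta}(k/2,(M-k)/2)$ distribution. By Stirling's formula and a union bound, the label is recovered reliably at every rate below

$$
\mathcal R(P')=\tfrac12\ln(1+P')-\tfrac\delta2\ln(1+P'/\delta).
$$

This function is increasing. The relays have $P'=P$. If they all use the true label, the final receiver has $P'=A^2P+\delta\sigma^2/L>P$. Thus, at label rates below $\mathcal R(P)$, all nodes find the label with probability tending to one. The receiver then decodes $w$ from $O_\ell^{\mathsf T}r$.

Each relay spends energy at most $\sigma^2k(1+q)+o(M)\le MQ+o(M)$. An arbitrarily small reduction of $\sigma$ absorbs the last term. Hence

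$$
\mathcal C_L\ge \mathcal R(P)+\frac\delta2\ln\Big(1+\frac{A^2q}{1+\sigma^2/L}\Big)
\ge\mathcal C-\frac{\delta\sigma^2}{2L}\ge\mathcal C-\frac Q{2L}.
\tag{3}
$$

With coordinate subspaces, as in [8], the received symbols follow a non-Gaussian mixture, and their entropy deficit is lost from the label rate. That loss vanishes to first order at low signal-to-noise ratio. Random orientations remove it at all powers.

## III. STATISTICAL PHYSICS OF DECODING

Fix any code, so that $t$ takes finitely many values. By Fano's inequality it suffices to bound $I(t;r)/M$. For random vectors we write $(\varphi,\psi)=\mathbb E[\varphi\cdot\psi]$ and $\|\varphi\|^2=(\varphi,\varphi)$. From now on $k=\delta M$.

### A. Reduction to One Auxiliary Decoder

Set $f=(\sigma L)^{-1}\sum_i f_i$ and split it into a mean and a fluctuation:

$$
m=\mathbb E[f(r_1)\mid t],\qquad \xi=f(r_1)-m .
$$

The power constraints and convexity give

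$$
\|t\|^2\le kq,\qquad \|m\|^2+\|\xi\|^2\le k(1+q).
\tag{4}
$$

Let $\bar r=at+\sigma m+\nu$. Then $r=\bar r+\Xi$, where $\mathbb E[\Xi\mid t,\nu]=0$. The relays are independent given $t$, so $\|\Xi\|^2\le MQ/L$.

The density $\bar p$ of $\bar r$ is a mixture of unit Gaussians, so the Hessian of $-\ln\bar p$ is at most the identity. In the Taylor expansion about $\bar r$ the linear term has mean zero. Therefore

$$
h(r)\le-\mathbb E\ln\bar p(r)\le h(\bar r)+\tfrac12\|\Xi\|^2 .
$$

Since $h(r\mid t)\ge h(\nu)$,

$$
I(t;r)\le I(t;\bar r)+\frac{MQ}{2L}.
\tag{5}
$$

The quantity $I(t;\bar r)$ does not depend on how $\nu$ is correlated with $\nu_1$. Following Sato's device [12], take $\nu=\nu_1/A+\sqrt{1-A^{-2}}\,\nu'$, with $\nu'$ a fresh standard Gaussian vector. Put

$$
\Delta=m-t,\qquad z=t+p\Delta .
$$

Then $\bar r-r_1/A$ is a nonzero multiple of $\sqrt T z+\nu'$.

For $s\ge0$, consider a decoder that observes $r_1$ and $\sqrt s\,z+\nu'$. Let $\langle\cdot\rangle$ be its posterior average, which is the Gibbs average at the Nishimori temperature. For functions $\varphi,\psi$ of $t$, define

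$$
e_\varphi=\varphi-\langle\varphi\rangle,\qquad \chi_s(\varphi,\psi)=(e_\varphi,e_\psi),
$$

$$
U=\chi_s(t,t),\qquad Z=\chi_s(z,z),\qquad J(S)=\int_0^S Z\,ds .
$$

The I-MMSE identity [13], applied conditionally on $r_1$, states that $I(t;\sqrt Tz+\nu'\mid r_1)=J(T)/2$. Thus

$$
I(t;\bar r)\le I(t;r_1)+\tfrac12J(T)\le\tfrac M2\ln(1+P)+\tfrac12J(T).
\tag{6}
$$

We aim to prove $J(T)\le k\ln(1+x)$.

### B. Fluctuation Inequalities

Separate the error into a bias, a part caused by the relay noise, and an orthogonal remainder. The first two parts are

$$
b_\varphi=\mathbb E[e_\varphi\mid t],\qquad v_\varphi=\mathbb E[e_\varphi\mid t,\nu_1]-b_\varphi .
$$

**Lemma 2.** *For every $s\ge0$,*

$$
\begin{aligned}
U&\ge\|b_t\|^2+\|v_t\|^2+s\|v_z\|^2,\\
Z&\ge\|b_z\|^2+\|v_z\|^2+s\big(2\|v_z\|^2-\|v_t\|^2\big),\\
-U'&\ge\|v_z\|^2 .
\end{aligned}
\tag{7}
$$

*Furthermore,*

$$
(b_\varphi,\psi)=\chi_s(\varphi,\psi),\qquad (v_\varphi,\xi)=-\chi_s(\varphi,m),
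\tag{8}
$$

*and $(v_\varphi,\nu_1)=-\chi_s(\varphi,t)$.*

*Proof.* The error $e_\varphi$ is orthogonal to all functions of the observations. Applying this to $\langle\psi\rangle$, to $f(r_1)=m+\xi$ and to $r_1=t+\nu_1$ gives the three identities.

Let $\Gamma_{\varphi\psi}$ be the posterior cross-covariance matrix, and let $\bar\Gamma_{\varphi\psi}(t,\nu_1)$ be its average over $\nu'$. Differentiating the posterior gives

$$
\nabla_{\nu_1}\langle\varphi\rangle=\Gamma_{\varphi t},\qquad
\nabla_{\nu'}\langle\varphi\rangle=\sqrt s\,\Gamma_{\varphi z}.
$$

We use two standard facts. The first is the derivative of the mean-square error [14]:

$$
\frac{d}{ds}\chi_s(\varphi,\varphi)=-\mathbb E|\Gamma_{\varphi z}|_F^2 ,
\tag{9}
$$

where $|\cdot|_F$ is the Frobenius norm. The second is the Gaussian variance identity [15]:

$$
\operatorname{Var}g(\nu_1)=\int_0^1\mathbb E\big[\nabla g(\nu_1)\cdot\nabla g(\nu_1^\lambda)\big]d\lambda .
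$$

Here $g$ is smooth with bounded gradient, and $\nu_1^\lambda=\lambda\nu_1+\sqrt{1-\lambda^2}\,\nu''$ with $\nu''$ a fresh standard Gaussian vector.

Define

$$
[\varphi,\psi]=\int_0^1\mathbb E\operatorname{tr}\Big(\bar\Gamma_{\varphi\psi}(t,\nu_1)\,\bar\Gamma_{\varphi\psi}(t,\nu_1^\lambda)^{\mathsf T}\Big)d\lambda .
$$

This expression is symmetric in $\varphi,\psi$, and is at most $\mathbb E|\bar\Gamma_{\varphi\psi}|_F^2$ by Cauchy–Schwarz. The variance identity gives $\|v_\varphi\|^2=[\varphi,t]$. Together with (9) and Jensen's inequality, this proves the last line of (7).

Projecting the remainder $e_\varphi-b_\varphi-v_\varphi$ onto linear functions of $\nu'$ shows that its squared norm is at least $s\,\mathbb E|\bar\Gamma_{\varphi z}|_F^2$. Hence

$$
\chi_s(\varphi,\varphi)\ge\|b_\varphi\|^2+\|v_\varphi\|^2+s[\varphi,z].
$$

Taking $\varphi=t$ proves the first line of (7).

For the second line we need $[z,z]\ge2[z,t]-[t,t]$. Take independent samples from any two posteriors, centred at their respective means, and call them $(t^\circ,z^\circ)$ and $(t^\bullet,z^\bullet)$. Their covariances satisfy

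$$
\operatorname{tr}\big(\Gamma^\circ_{\varphi\psi}\Gamma^{\bullet\mathsf T}_{\varphi\psi}\big)
=\mathbb E\big[(\varphi^\circ\!\cdot\varphi^\bullet)(\psi^\circ\!\cdot\psi^\bullet)\big].
$$

So $[t,t]+[z,z]-2[z,t]$ is an average of the squared overlap differences $(t^\circ\!\cdot t^\bullet-z^\circ\!\cdot z^\bullet)^2$, and is nonnegative. ∎

## IV. CAPACITY ANALYSIS

### A. An Extremal Inequality

Consider any $p,\rho\in(0,1)$ and $T>0$. As before, write $q=\rho/(1-\rho)$, $x=\rho T$ and $R=x/(1+x)$. Define

$$
\gamma=\gamma(x)=\frac{\ln(1+x)}R-1,\qquad \kappa=\frac{2p-1}{1-p}>-1 .
$$

Call $(p,\rho,T)$ *critical* if

$$
\gamma=p-(1+p)\rho\qquad\text{and}\qquad T\ge(\kappa+2)\min(\kappa,8).
\tag{10}
$$

**Proposition 3.** *Let $(p,\rho,T)$ be critical. For $0\le s\le T$, let $\chi_s$ be a continuously differentiable, positive semidefinite form in the two symbols $t,m$, and put $z=(1-p)t+pm$. Suppose that Hilbert space vectors $t,m,\xi$ and $b_\varphi(s),v_\varphi(s)$ satisfy (4), (7) and (8) for $\varphi\in\{t,z\}$ and $\psi\in\{t,m\}$. Then*

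$$
\int_0^TZ\,ds\le k\ln(1+x).
$$

The proof adds the inequalities (7) with suitable weights. Write

$$
\tau=1+s,\qquad y=\frac\rho{1+\rho s},
$$

so that $y'=-y^2$ and $y/q=1-\tau y$. The weights come from the next lemma, proved in Section IV C.

**Lemma 4.** *For a critical triple there are continuous functions $\omega>0$, $\theta\in[0,1/\tau]$, $u_1$ and $u_2$ on $[0,T]$, and a continuously differentiable $\eta\ge0$ with $\eta(T)=0$, with the following properties. If $u=(1-\theta)u_1+\theta u_2$ and $H=y(s\omega+\eta)$, then*

$$
\eta'=\omega-1+2y\eta,
\tag{11}
$$

$$
\omega(u+y)+(1+p)H=p,
\tag{12}
$$

$$
2H+\theta\omega(2u_2+2\tau y-p)\ge p,
\tag{13}
$$

$$
K:=\rho^2\eta(0)+\int_0^T\omega\big[(1-\theta)u_1^2+\theta u_2^2\big]ds\le p(1-\rho)R .
\tag{14}
$$

*Proof of Proposition 3.* Multiply the three lines of (7) by $(1-\theta)\omega$, $\theta\omega$ and $\eta$, and add them. The coefficients of $\|v_t\|^2$ and $\|v_z\|^2$ are $\omega(1-\theta\tau)$ and $s\omega+\theta\tau\omega+\eta$. Both are nonnegative.

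Let $\psi_i=(y/q)t+u_i\Delta$. Completing squares and using (8) gives

$$
\|b_t\|^2\ge2\chi_s(t,\psi_1)-\|\psi_1\|^2,\qquad
\|b_z\|^2\ge2\chi_s(z,\psi_2)-\|\psi_2\|^2,
$$

$$
\|v_\varphi\|^2\ge2y\chi_s(\varphi,m)-y^2\|\xi\|^2 .
$$

Put $c=\chi_s(t,\Delta)$ and $d=\chi_s(\Delta,\Delta)\ge0$, so that $Z=U+2pc+p^2d$. Also put

$$
\Phi=(1-\theta)\omega\|\psi_1\|^2+\theta\omega\|\psi_2\|^2+y^2(\tau\omega+\eta)\|\xi\|^2 .
$$

Collecting terms gives

$$
\begin{aligned}
\Phi-\eta U'\ge{}&(\omega+2y\eta)U+2\big[\omega(u+y)+(1+p)H\big]c\\
&+p\big[2H+\theta\omega(2u_2+2\tau y-p)\big]d .
\end{aligned}
$$

By (11)–(13), the right side is at least $Z+\eta'U$. Therefore

$$
\int_0^TZ\,ds\le\int_0^T\Phi\,ds+\eta(0)U(0).
\tag{15}
$$

The first line of (7) at $s=0$, with the same completion of squares and $u_1=-\rho$, gives

$$
U(0)\le\rho^2\big(\|t/q-\Delta\|^2+\|\xi\|^2\big).
$$

By (11), $(y^2\eta)'=y^2(\omega-1)$ and $(sy^2\eta)'=yH-sy^2$. Integrating over $[0,T]$,

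$$
\int y^2\omega+\rho^2\eta(0)=\rho R,\qquad \int yH=\gamma R .
$$

Since $\int y=(1+\gamma)R$, equations (12) and (10) then give

$$
\int y\omega u-\rho^2\eta(0)=(p-\gamma-\rho)R=p\rho R .
$$

Also $\rho+\gamma=p(1-\rho)$. The right side of (15) is thus at most

$$
\frac{\rho R}{q^2}\|t\|^2+p(1-\rho)R\big[2(t,\Delta)+\|\xi\|^2\big]+K\|\Delta\|^2 .
$$

Use (14) and $2(t,\Delta)+\|\Delta\|^2=\|m\|^2-\|t\|^2$ to obtain

$$
\int_0^TZ\,ds\le R\Big[\frac{1-p+\gamma}{q}\|t\|^2+p(1-\rho)\big(\|m\|^2+\|\xi\|^2\big)\Big].
$$

By (4), this is at most $kR(1+\gamma)=k\ln(1+x)$. ∎

### B. Completion of the Converse

Return to the parameters of Section II. By (5), it remains to show $I(t;\bar r)\le M\mathcal C$.

We have $T/(\kappa+2)=aA-1$. If $a\ge1$, then

$$
\kappa=\frac{A^2-1}{aA-1}-2\le A-1\le aA-1 .
$$

Under the other hypothesis, $aA-1\ge8$. So the second condition of (10) holds in both cases.

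Viewed as a function of $\delta$, $x$ has derivative $-(1+p)x/(P+\delta)$. Hence

$$
\frac d{d\delta}\big[\delta\ln(1+x)\big]=R\big[\gamma-p+(1+p)\rho\big].
\tag{16}
$$

**The case $\delta<1$.** The derivative (16) vanishes, so $(p,\rho,T)$ is critical. Proposition 3 and (6) give the result.

**The case $\delta=1$.** Now $k=M$, $q=P$ and $\gamma(x)\ge p-(1+p)\rho$. If $\|\xi\|^2>M$, then (4) gives $\|m\|^2<MP$. It follows that $\|at+\sigma m\|^2\le MA^2P$, and

$$
I(t;\bar r)\le\tfrac M2\ln(1+A^2P)=M\mathcal C .
$$

Assume therefore that $\|\xi\|^2\le M$. We rescale to a critical triple.

The function $\gamma$ is increasing. If $\gamma(x)<p$, take $x_0=x$. Otherwise take $x_0$ slightly below the root of $\gamma=p$. In either case we obtain $x_0\le x$ with

$$
\rho_0:=\frac{p-\gamma(x_0)}{1+p}\in(0,\rho],\qquad T_0:=\frac{x_0}{\rho_0}\ge T .
$$

Thus $(p,\rho_0,T_0)$ is critical. Let $\lambda=\rho_0/\rho$ and $\alpha=[1+q(1-\lambda)]^{-1}$, so that $q_0:=\rho_0/(1-\rho_0)=\alpha\lambda q$. With $b$ and $v$ evaluated at $\lambda s$, define

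$$
\tilde\chi_s=\lambda\chi_{\lambda s},\qquad \tilde v=\lambda v,\qquad \tilde b=\sqrt\lambda\,\big(b+\sqrt{1-\lambda}\,v\big),
$$

$$
\tilde t=\alpha\sqrt\lambda\,\big(t-q\sqrt{1-\lambda}\,\nu_1\big),\qquad
\tilde m=\alpha\sqrt\lambda\,\big(m-q\sqrt{1-\lambda}\,\xi\big),\qquad \tilde\xi=\xi .
$$

Since $\|\tilde b\|^2+\|\tilde v\|^2=\lambda(\|b\|^2+\|v\|^2)$, the inequalities (7) are preserved. The three identities of Lemma 2 give (8).

For (4), first $\|\tilde t\|^2\le Mq_0$. Next, substitute $\|m\|^2\le M(1+q)-\|\xi\|^2$ into $\|\tilde m\|^2+\|\xi\|^2$. The resulting bound is nondecreasing in $\|\xi\|^2$ and equals $M(1+q_0)$ at $\|\xi\|^2=M$.

Proposition 3 now gives

$$
J(x_0/\rho)\le M\ln(1+x_0).
$$

Finally, (9) implies $Z'\le-Z^2/M$. Hence $e^{J(s)/M}$ is concave, as in Costa's inequality [16]. It equals $1$ at $s=0$ and is at most $1+\rho s$ at $s=x_0/\rho\le T$. It is therefore at most $1+\rho T$ at $s=T$. Equation (6) completes the proof of Theorem 1, given Lemma 4. ∎

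### C. Construction of the Weights

We prove Lemma 4. Write

$$
R_s=sy,\qquad \Lambda_s=\ln(1+\rho s),\qquad n=\frac\gamma{p-\gamma}>0 .
$$

The ratio $\Lambda_s/R_s$ increases to $1+\gamma$ at $s=T$. So $(1+\gamma)R_s-\Lambda_s$ is nonnegative on $[0,T]$ and vanishes at both ends.

By (10), $T=(1+p)(x/\gamma)n$. The ratio

$$
\frac{\gamma(x)}x=\int_0^1\frac{1-\lambda}{1+\lambda x}\,d\lambda
$$

is decreasing, and $\gamma(4)>1$, $\gamma(3.3)>0.9$. Since $\gamma<p$, we get $x/\gamma<4$ always, and $x/\gamma<11/3$ if $p\le0.9$, that is, if $\kappa\le8$. Thus $n\ge T/8$ always, and $n\ge T/7$ if $\kappa\le8$. By (10),

$$
n\ge\kappa+2\quad(\kappa\ge7),\qquad n\ge\frac{\kappa(\kappa+2)}7\quad(\kappa\le7).
\tag{17}
$$

**The case $\kappa\ge7$.** Take $\theta=0$ and

$$
\eta=\frac{(1+\gamma)R_s-\Lambda_s}{(1+\gamma)sy^2},\qquad
\omega=\frac{\Lambda_s-R_s}{(1+\gamma)R_s^2},\qquad u_1=u_2=\frac q\omega-y,
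$$

extended continuously to $s=0$. Then $H=\gamma/(1+\gamma)$ and $(sy^2\eta)'=yH-sy^2$, which gives (11). Equation (12) reads $q=p-(1+p)H$ and follows from (10).

Condition (13) is $H\ge p/2$. This is equivalent to $n\ge1/(1-p)=\kappa+2$, which holds by (17). It also gives $q\le p(1-p)/2$.

Since $\Lambda_s-R_s\ge R_s^2/2$, we have $1/\omega\le2(1+\gamma)$. Using $q(1+\gamma)=(1+p)\rho$,

$$
q^2\!\int\frac{ds}\omega\le2q(1+p)(1+x)R\le p(1-p^2)(1+4p)R\le pR,
$$

because $x<4p$ and $p\ge8/9$. Therefore

$$
K=\rho R-2q(1+\gamma)R+q^2\!\int\frac{ds}\omega\le(p-\rho-2p\rho)R,
$$

which proves (14).

**The case $\kappa\le7$.** Define $\eta$ and $\omega$ by

$$
\eta=\frac{(1+\gamma)R_s-\Lambda_s}{(1+p)\tau y^2},\qquad y(\tau\omega+\eta)=\frac p{1+p},
$$

and take $u=py$. Then $(\tau y^2\eta)'=py/(1+p)-\tau y^2$, which gives (11). Equation (12) is immediate.

Put

$$
\mu=n+1,\qquad j=\frac1{2(1+p)},\qquad G=\mu+s+js^2 .
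$$

A direct computation gives

$$
W:=\frac{(1+p)\tau^2y\omega}p=1+\frac s\mu+\frac{(1+\rho s)\Lambda_s-\rho s}{p\rho}.
$$

The last numerator lies in $[0,\rho^2s^2/2]$, so $1\le W\le G/\mu$. In particular $\omega>0$. Also $W\le\tau$, because $\eta\ge0$. Define

$$
\varepsilon=\frac{\tau^2}W-1,\qquad F=1-\frac{j\,[\varepsilon(\mu+s)-\kappa s]}{(\kappa+2)n}.
$$

Choose $\theta=1/(\mu+s)$, $u_1=py-\theta\zeta$ and $u_2=py+(1-\theta)\zeta$. Using $p/y=(1+p)\mu+ps$, condition (13) becomes

$$
(1-\theta)\zeta\ge(1+p)nyF .
$$

We satisfy it by taking $\zeta=(1+p)nyF_+/(1-\theta)$, where $F_+=\max(F,0)$.

Since $\eta(0)=0$, we have $K=p^2\rho R+\int\omega\theta(1-\theta)\zeta^2$. From $y\le\rho$, $(1+p)\rho n=\gamma$ and $W\le G/\mu$,

$$
\omega\theta(1-\theta)\zeta^2\le\frac{p\gamma}{\tau^2}\,\frac{nW}{n+s}F_+^2
\le\frac{p\gamma}{\tau^2}\,\frac G{\mu+s}F_+^2 .
$$

We show below that

$$
F\le\frac{\mu+s}G,\qquad F\le\frac{(81-\tau^2)_+}{80}.
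\tag{18}
$$

Given (18),

$$
K\le p^2\rho R+p\gamma\int_1^9\frac{81-\tau^2}{80\tau^2}\,d\tau=p^2\rho R+\tfrac45p\gamma .
$$

So (14) follows if $\frac45\gamma/R\le1-p+\gamma$.

To check this, expand $\gamma=\sum_{i\ge1}R^i/(i+1)$. Then

$$
\frac1R\Big(\frac\gamma R-\frac12-\frac34\gamma\Big)=\sum_{i\ge1}\frac{(i-2)R^{i-1}}{4(i+1)(i+2)}
$$

is increasing in $R$. It is negative at $R=0.765$, where $\gamma=0.8930\ldots>8/9$. In the present case $\gamma<p\le8/9$, so $\gamma/R\le\frac12+\frac34\gamma$.

It now suffices that $p-\frac25\gamma\le\frac35$, which is equivalent to $n\ge(2\kappa-1)/3$. This follows from (17), because $3\kappa^2-8\kappa+7>0$.

*Proof of (18).* By (17) and $j=(\kappa+2)/(4\kappa+6)$,

$$
\mu>1,\quad \mu-\kappa\ge\frac{\kappa^2-5\kappa+7}7\ge\frac3{28},\quad
\frac{21}{80}\le j<\frac12,\quad 8j(1+\kappa)\le2\kappa+3 .
$$

Substituting $\varepsilon\ge\varepsilon_0:=\mu\tau^2/G-1$ into the definition of $F$ gives

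$$
1-F\ge\frac{js\,(\pi_0+\pi_1s+\pi_2s^2)}{(\kappa+2)nG},
\tag{19}
$$

where

$$
\begin{aligned}
\pi_0&=\mu(2\mu-1-\kappa)\ge\mu n,\\
\pi_1&=\mu^2+(2-j)\mu-1-\kappa\ge n(\mu+1),\\
\pi_2&=\mu-j(1+\kappa)\ge0 .
\end{aligned}
$$

The first bound in (18) follows once

$$
\pi_1-(\kappa+2)n=\mu(\mu-\kappa-j)+1\ge0 .
$$

For $\kappa\le3/2$ this is at least $(\mu-1)^2$. For $\kappa>3/2$ we have $j<0.3$, hence $\mu-\kappa-j>-1/5$, which settles $\mu\le5$. If $\mu>5$, then either $\kappa\le4$ and $\mu-\kappa>1$, or $\kappa>4$ and $\mu-\kappa\ge3/7$. Both values exceed $j$.

For the second bound, first let $s\le8$. Then

$$
(2+s)G\le2\mu+(\mu+2)s+(1+10j)s^2 .
$$

By (19), it suffices to show

$$
80j(\pi_0+\pi_1s+\pi_2s^2)\ge(\kappa+2)n\big[2\mu+(\mu+2)s+(1+10j)s^2\big].
$$

Compare the constant terms separately. What remains, divided by $s$, is affine in $s$ and need only be checked at $s=0$ and $s=8$. Since $80j\ge21$, sufficient conditions are

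$$
21\pi_0\ge2(\kappa+2)n\mu,\qquad 21\pi_1\ge(\kappa+2)n(\mu+2),
$$

$$
21(\pi_1+8\pi_2)\ge(\kappa+2)n(n+32).
$$

The first two follow from the bounds on $\pi_0,\pi_1$ and $\kappa+2\le9$. For the third, $\pi_1+8\pi_2\ge n^2+11.5n+6.5-3\kappa$, so it suffices that

$$
n\big[(19-\kappa)n+177.5-32\kappa\big]\ge63\kappa-136.5 .
$$

By (17), $n\ge(12\kappa-25)/7$. With $19-\kappa\ge12$ and $\kappa\le7$, this makes the bracket at least $54$. If $\kappa\le13/6$, the right side is nonpositive. Otherwise $54(12\kappa-25)/7\ge63\kappa-136.5$.

At $s=8$ we have thus shown

$$
\varepsilon_0(8)(\mu+8)-8\kappa\ge(\kappa+2)n/j .
$$

The function $\varepsilon_0$ is increasing, since $G=(n+j)+(1-2j)\tau+j\tau^2$. Also $\varepsilon\ge s$, since $W\le\tau$. For $s>8$ we therefore have $\varepsilon\ge\varepsilon_0(8)$ and $\varepsilon>\kappa$, so

$$
\varepsilon(\mu+s)-\kappa s\ge\varepsilon_0(8)(\mu+8)-8\kappa .
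$$

Hence $F\le0$ for $s>8$. This proves (18) and Lemma 4. ∎

### D. When Relays Must Do More Than Amplify

**Corollary 5.** *Assume either hypothesis of Theorem 1.*

1. *If $\delta=1$ maximises (2), symbol-by-symbol A&F attains $\mathcal C$ as $L\to\infty$. The same limit then holds for relays without delay, which use only present and past symbols.*
2. *Otherwise, there is $c_0>0$ such that, for every $L$, linear relays achieve at most $\mathcal C-c_0$. This includes bursty A&F and linear maps with arbitrary memory.*

*Proof.* The first statement follows from (3) and Theorem 1.

For the second, suppose that codes with linear relays have rates tending to $\mathcal C$ or more. Let $B$ be the average relay matrix and $S=\mathbb E\,tt^{\mathsf T}$. Then $\operatorname{tr}S\le MP$ and $\operatorname{tr}B(I+S)B^{\mathsf T}\le MQ$. Discarding the forwarded noise gives

$$
I(t;r)\le I_G:=\tfrac12\ln\det\big(I+(aI+B)S(aI+B)^{\mathsf T}\big).
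$$

Apply the first inequality of (6) and Proposition 3 to a Gaussian input with covariance $S$. This is justified by approximating the input by its conditional expectations on finite partitions. We get

$$
I_G\le\tfrac12\ln\det(I+S)+M\big[\mathcal C-\tfrac12\ln(1+P)\big].
$$

Therefore $M^{-1}\ln\det(I+S)\to\ln(1+P)$. By strict concavity, for every $P'>P$ only $o(M)$ eigenvalues of $S$ exceed $P'$.

The function $X\mapsto\ln\det(I+X)$ is subadditive on positive semidefinite matrices. The large eigenvalues give a term of rank $o(M)$ and trace $O(M)$, which contributes $o(M)$ to $I_G$. The remaining part $S_0$ satisfies $\operatorname{tr}BS_0B^{\mathsf T}\le MQP'/(1+P')$. Letting $P'\downarrow P$,

$$
\limsup\frac{I_G}M\le\frac12\ln\Big[1+P\Big(a+\sqrt{\tfrac Q{1+P}}\Big)^2\Big].
$$

This is the value of (2) at $\delta=1$, which is less than $\mathcal C$, a contradiction. ∎

As an illustration, take the array of [1] with equal noise levels, so that $a=1$ and $Q=P$. Numerical evaluation of (2) gives a transition at $P\approx0.38$. Above it, A&F is optimal. Below it, $\delta\approx P/0.38$ and

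$$
\mathcal C\approx\tfrac12\ln(1+P)+0.409\,P .
$$

As $P\to0$, the large-array rates in units of the direct-link capacity are as follows.

| Strategy | Relative rate |
|---|---|
| Plain A&F, or the Demodulate-and-Forward of [1] | $1$ |
| Bursty A&F with the best duty cycle | $\approx1.69$ |
| Capacity | $\approx1.82$ |
| Relays given the message in advance | $4$ |

## V. CONCLUSIONS

We found the limiting capacity of the Gaussian relay array with independent noises and block-processing relays, at all powers, when no relay hears the sender better than the final receiver does. In this regime the formula also settles when decoding at the relays helps. When it does, each relay need only identify the subspace that contains the codeword, and no other processing gives a higher limiting rate.

Three cases remain open. For $a<1$, our converse requires the additional power condition in Theorem 1, and it does not cover the array without a direct link. When $\delta<1$, the optimal codes use the whole received block, so for causal relays we have only the upper bound. The same is true for binary symbols, and hence for LDPC codes.
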